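# How Flexible Can Consensus Be? Optimal Ordinal Conditions for Stable Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Flexible Consensus* ensures that the majority relation agrees with a central preference and that all scoring rules elect its top alternative. It uses only the order of the frequencies of the preferences. We ask how probable such a condition can be under impartial culture, when first the number of voters and then the number $K$ of alternatives go to infinity.

Flexible Consensus has probability $(\Theta(K^{-3/2}))^{K!}$. If the whole Borda ranking must agree with the center, then no replacement for the inversion distance gains more than a factor $e^{o(K!)}$. If only the two stability properties above are required, then the best list of pairwise frequency comparisons has probability $(\Theta(K^{-5/6}))^{K!}$.

Conditions that are not such lists can do far better. We identify the weakest ordinal condition that ensures stability around a given center, and call it *Cumulative Consensus*. It can be detected in polynomial time. Its probability is $(K!)^{-(\kappa+o(1))K^{5/3}}$, for a constant $\kappa>0$ that we determine.

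JEL classification number: D71

**Keywords**: domain restrictions, flexible consensus, impartial culture, scoring rules.

## I. Introduction

Nitzan, Nitzan and Segal-Halevi [1] introduced *Flexible Consensus* as a relaxation of the level-1 consensus of Mahajne, Nitzan and Volij [2]. It requires that, of two preferences at different inversion distances from a center $\succ_0$, the closer one be at least as frequent. A profile with this property is *stable around* $\succ_0$:

- whenever $a\succ_0 b$, a weak majority prefers $a$ to $b$;
- the top alternative of $\succ_0$ is a winner under every scoring rule.

In addition, every scoring rule weakly orders all the alternatives as $\succ_0$ does. These conclusions follow without knowing the frequencies themselves. It is enough to know which preferences are more common than which.

The purpose of the relaxation was to make consensus more probable. Under impartial culture its limiting probability is positive, but it is only about $10^{-12}$ for four alternatives [1]. This suggests two questions:

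1. Would another distance, or another list of frequency comparisons, give the same guarantees with a larger probability?
2. How often does the order of the frequencies certify stability at all?

We know of no earlier treatment of either question. One route to a weaker condition is level-$r$ consensus [2]. However, Poliakov [3] showed that it coincides with level-1 consensus for $r\le (K-1)!$, the range in which [2] proves agreement of scoring rules. The probability that the majority relation is transitive, with no ordinal certificate required, was studied by Raffaelli and Marsili [4]. Mossel [5] proved that it is $\exp(-\Theta(K^{5/3}))$ for large electorates.

The answer to the first question depends on the guarantee. For agreement of the whole Borda ranking, the inversion distance is optimal among all distances, including the leading constant in the $K!$-th root of the probability (Theorem 1). For stability alone it is not optimal. That root can be raised from order $K^{-3/2}$ to order $K^{-5/6}$, and no list of comparisons achieves a higher order (Theorem 2).

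For the second question we define *Cumulative Consensus*, the weakest ordinal condition ensuring stability around $\succ_0$ (Theorem 3), and find the leading term of the logarithm of its probability (Theorem 4). This logarithm has order $-K^{8/3}\log K$, compared with $-K!\log K$ for Flexible Consensus.

## II. Definitions

The alternatives are $1,\dots,K$, and the center is $1\succ_0\cdots\succ_0K$. Let $\mathcal P$ be the set of the $N:=K!$ strict preferences. For $\sigma\in\mathcal P$, let $r_a(\sigma)$ be the position of $a$, with 1 the best. Let $\mu(\sigma)$ be the number of voters whose preference is $\sigma$.

For a function $x$ on $\mathcal P$, we write $\mathbb Ex$ for its uniform average and $x(U):=\sum_{\sigma\in U}x(\sigma)$. The letters $c,C$ denote positive constants that may change from line to line. In all estimates, $K$ is sufficiently large.

**Definition 1.** The *tests* are the functions
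$$x_{ab}=\operatorname{sign}(r_b-r_a)\quad(a<b),\qquad y_{bk}=\mathbf 1[r_1\le k]-\mathbf 1[r_b\le k]\quad(b>1,\ 1\le k<K).$$
A profile is *stable* if $\sum_\sigma\mu(\sigma)x(\sigma)\ge0$ for every test $x$. It has *Borda agreement* if the Borda scores of $1,\dots,K$ are weakly decreasing.

Up to an additive constant, every scoring vector is a nonnegative combination of $k$-approval vectors. So this is the stability described in the Introduction. Every test has mean zero, and
$$\mathbb E|y_{bk}|=2\pi_k,\qquad \pi_k:=\frac{k(K-k)}{K(K-1)}\ge\frac1K.$$

**Definition 2.**

- An *ordinal condition* is a property of profiles that depends only on the weak order induced by $\mu$ on $\mathcal P$.
- A *comparison condition* is a conjunction of requirements $\mu(\sigma)\ge\mu(\tau)$.
- A *distance condition* is given by an arbitrary function $D:\mathcal P\to\mathbb R$. It requires $\mu(\sigma)\ge\mu(\tau)$ whenever $D(\sigma)<D(\tau)$. The level sets of $D$, in increasing order, are its *layers*.

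A condition *ensures* a property if every profile satisfying it, with any number of voters, has the property. Flexible Consensus is the distance condition of the inversion distance to $\succ_0$. It ensures stability and Borda agreement [1, Section V].

Under impartial culture the frequencies are exchangeable, and the probability of a tie vanishes as the number of voters grows. So the limiting probability of an ordinal condition is the fraction of the $N!$ strict orders of $\mathcal P$ that satisfy it. We call this its *probability*. Allowing an arbitrary center multiplies it by at most $N$, which affects none of our estimates.

We will sometimes generate a uniform preference from independent utilities $u_a$, uniform on $[0,1]$. Put $\ell_a=2u_a-1$ and define $h_{ab}$ by
$$x_{ab}=\ell_a-\ell_b+h_{ab}.\tag{1}$$
Then $|h_{ab}|\le1$, and $h_{ab}$ has conditional mean zero given either $u_a$ or $u_b$. Hence all the $\ell_a$ and $h_{ab}$ are orthogonal, and each has variance $1/3$.

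Finally, put $x_{ba}=-x_{ab}$ and $B_a=\sum_{b\ne a}x_{ab}=K+1-2r_a$. Then $\mathbb E[B_ax_{ab}]=(K+1)/3$, and $B_a$ is orthogonal to the majority tests not involving $a$.

## III. Optimality of the Inversion Distance

**Theorem 1.** *Let $\gamma=6/\sqrt{2\pi e}$. As $K\to\infty$, uniformly over the conditions concerned:*

*(a) Flexible Consensus has probability $\big((\gamma+o(1))K^{-3/2}\big)^N$.*

*(b) Every distance condition that ensures Borda agreement has probability at most $\big((\gamma+o(1))K^{-3/2}\big)^N$.*

*(c) Every comparison condition that ensures Borda agreement has probability at most $\big((e\gamma+o(1))K^{-3/2}\big)^N$.*

The proof bounds the number of preferences that a condition can leave mutually uncompared.

Call a pair $(U,A)$ of disjoint subsets of $\mathcal P$ *free* if $\mu=\mathbf 1_{U\cup A'}$ satisfies the condition for every $A'\subseteq A$. For example, $A$ may be a layer and $U$ the union of the earlier layers. Suppose that the condition ensures $\sum\mu x\ge0$ for a function $x$. Taking $A'=A\cap\{x<0\}$ gives
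$$\mathbb E[fx]\ge\tfrac12\mathbb E[\mathbf 1_A|x|],\qquad\text{where } f:=\mathbf 1_U+\tfrac12\mathbf 1_A.\tag{2}$$

Let $\psi(u)=\varphi(\Phi^{-1}(u))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This function is continuous on $[0,1]$, and $\int_0^1\log\psi=-\frac12\log(2\pi e)$.

**Lemma 1.** *Fix $\varepsilon>0$. For large $K$, every free pair of a condition that ensures Borda agreement satisfies*
$$|A|/N\le6K^{-3/2}\big(\psi(|U|/N)+\varepsilon\big).$$

*Proof.* Put $w_a=a(K-a)/2$ and
$$Z=\sum_{a<K}w_a(r_{a+1}-r_a)=\sum_a\Big(a-\frac{K+1}2\Big)r_a,\qquad Y=\sum_{a<K}w_a|r_{a+1}-r_a|.$$
Applying (2) to each $r_{a+1}-r_a$ gives $\mathbb E[fZ]\ge\frac12\mathbb E[\mathbf 1_AY]$.

We have $\mathbb EY=\frac{K^3-K}{12}\cdot\frac{K+1}3\sim K^4/36$, and a transposition changes $Y$ by $O(K^3)$. By Azuma's inequality, $Y\ge(1-K^{-1/4})\mathbb EY$ except with probability $e^{-c\sqrt K}$. Hence
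$$\tfrac12\mathbb E[\mathbf 1_AY]\ge(1-o(1))\frac{K^4}{72}\Big(\frac{|A|}N-e^{-c\sqrt K}\Big).$$

The variable $Z$ is Spearman's statistic. It has mean zero and standard deviation $\sim K^{5/2}/12$, and it is asymptotically normal [6]. So its standardization can be coupled with a standard normal $G$ at $L^1$-distance $o(1)$. Since $0\le f\le1$, we have $\mathbb E[fG]\le\psi(\mathbb Ef)$. Therefore
$$\mathbb E[fZ]\le\frac{K^{5/2}}{12}\big(\psi(\mathbb Ef)+o(1)\big).$$
The two bounds give $|A|/N\le6K^{-3/2}(\psi(\mathbb Ef)+o(1))$. In particular $\mathbb Ef=|U|/N+o(1)$, and the lemma follows. ∎

For general comparison conditions we need a substitute for layers. The next lemma is a form of the entropy bound of Kahn and Kim [7]. We prove it using Stanley's transfer map [8].

**Lemma 2.** *For every comparison condition of probability $p>0$, there are intervals $J_\sigma=(\alpha_\sigma,\beta_\sigma]\subseteq[0,1]$ such that $p\le\prod_\sigma(e|J_\sigma|)$ and, for every $s$, the sets*
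$$U_s=\{\sigma:\beta_\sigma<s\},\qquad A_s=\{\sigma:s\in J_\sigma\}$$
*form a free pair.*

*Proof.* Write $\tau\rhd\sigma$ if $\tau\neq\sigma$ and $\mu(\tau)\ge\mu(\sigma)$ is required. This relation is acyclic, since $p>0$. Let $t$ be uniform in the polytope
$$\{t\in[0,1]^{\mathcal P}:t_\tau\le t_\sigma\text{ whenever }\tau\rhd\sigma\},$$
whose volume is $p$. Put $t^-_\sigma=\max_{\tau\rhd\sigma}t_\tau$, with $\max\emptyset=0$. Set $\alpha_\sigma=\mathbb Et^-_\sigma$ and $\beta_\sigma=\mathbb Et_\sigma$.

The map $t\mapsto t-t^-$ is injective and piecewise linear with unit Jacobian. So $t-t^-$ has differential entropy $\log p$. A nonnegative variable with mean $w$ has entropy at most $\log(ew)$, and subadditivity of entropy gives the bound on $p$.

If $\sigma\in U_s\cup A_s$ and $\tau\rhd\sigma$, then $\beta_\tau\le\alpha_\sigma<s$, so $\tau\in U_s$. Thus the pair is free. ∎

*Proof of Theorem 1.* (b) Let the layers have sizes $n_j$, and let $v_j$ be the fraction of preferences in layers before $j$. The probability is $p=\prod_j n_j!/N!$. By Lemma 1, Stirling's formula and the monotonicity of $(n!)^{1/n}$,
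$$\frac{\log p}N\le\sum_j\frac{n_j}N\log\Big(6K^{-3/2}(\psi(v_j)+\varepsilon)\Big)+o(1).$$
Since $\max_j n_j/N\to0$, the right side equals
$$\log(6K^{-3/2})+\int_0^1\log(\psi+\varepsilon)+o(1).$$
Let $\varepsilon\to0$.

(a) The upper bound follows from (b). For the lower bound, $\prod_j n_j!/N!\ge e^{-N\mathcal H}$, where $\mathcal H$ is the entropy of the number of inversions of a uniform permutation. This integer variable has variance $V=K(K-1)(2K+5)/72$. Hence $\mathcal H\le\frac12\log(2\pi e(V+\frac1{12}))$, which gives the claim.

(c) Take the intervals of Lemma 2. Sort the preferences by $\beta_\sigma$, and let $Nv_\sigma$ be the place of $\sigma$ in this list. Let $q_\sigma$ be the fraction of preferences $\tau$ with $\beta_\tau\in J_\sigma$. Then
$$0\le v_\sigma-|U_s|/N\le q_\sigma\qquad(s\in J_\sigma).$$
By Lemma 1, $\sum_\sigma q_\sigma=\sum_\tau|A_{\beta_\tau}|/N=O(NK^{-3/2})$. So $q_\sigma\le K^{-1/2}$ with $O(N/K)$ exceptions.

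Put $\lambda_\sigma=1$ for the exceptions, and $\lambda_\sigma=6K^{-3/2}(\psi(v_\sigma)+2\varepsilon)$ otherwise. Lemma 1 gives $\lambda_\sigma\ge|A_s|/N$ whenever $\sigma\in A_s$. Thus
$$\sum_\sigma\frac{|J_\sigma|}{\lambda_\sigma}=\int_0^1\sum_{\sigma\in A_s}\frac1{\lambda_\sigma}\,ds\le N.$$
By the AM–GM inequality, $p\le\prod_\sigma(e\lambda_\sigma)$. The exceptions affect $N^{-1}\sum\log\lambda_\sigma$ by $O(K^{-1}\log K)$, and we conclude as in (b). ∎

## IV. A More Probable Distance Condition

If we require only stability, the optimal exponent changes.

**Theorem 2.** *There are constants $c,C>0$ such that, for all large $K$:*

*(a) Every comparison condition that ensures stability has probability at most $(CK^{-5/6})^N$.*

*(b) Some distance condition ensures stability and has probability at least $(cK^{-5/6})^N$.*

The construction uses two lemmas, proved in Appendices A and B. The first gives a bounded bias that favors all tests at once.

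**Lemma 3.** *There is $g:\mathcal P\to[-1,1]$ with $\mathbb Eg=0$ such that, for all tests,*
$$\mathbb E[gx_{ab}]\ge\delta:=cK^{-5/6},\qquad\mathbb E[gy_{bk}]\ge\tfrac15\mathbb E|y_{bk}|.$$

The second handles the most frequent and the least frequent preferences. Put $m=K^{201}$. Two disjoint lists $H,H'$ of distinct preferences are *safe ends* if, for every test $x$:

- $x(U)\ge0$ for every initial segment $U$ of $H$, and $x(H)\ge m$;
- $x(U)\le0$ for every final segment $U$ of $H'$, and $x(H')\le-m$.

**Lemma 4.** *For some $n_0=K^{O(1)}$, the first $n_0$ and the last $n_0$ preferences in a uniformly random order of $\mathcal P$ are safe ends with probability at least $\exp(-CK^{7/3}\log K)$.*

Call the sets $\{\sigma:\mu(\sigma)\ge j\}$, $j\geq 1$, the *top sets* of a profile. Then
$$\sum_\sigma\mu(\sigma)x(\sigma)=\sum_{j\ge1}x(\{\mu\ge j\}).\tag{3}$$

*Proof of Theorem 2.* (a) Let $L=\lfloor K^{2/3}\rfloor$ and $\omega(a)=(\frac14-|\frac aK-\frac12|)_+$. Put
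$$Z=\sum_{a:\,\omega(a)>0}\ \sum_{j=1}^L\omega(a)\,x_{a,a+j}.$$
In the decomposition (1), the coefficient of $\ell_a$ in $Z$ is $\sum_j(\omega(a)-\omega(a-j))$. Its absolute value is at most $L^2/K$. Hence
$$\mathbb EZ^2\le L^4/K+KL=O(K^{5/3}).$$
The weights in $Z$ sum to $\Theta(K^{5/3})$. So for every free pair, (2) gives
$$cK^{5/3}|A|/N\le\mathbb E[fZ]\le CK^{5/6}.$$
The intervals of Lemma 2 therefore satisfy $\sum|J_\sigma|=\int_0^1|A_s|\,ds\le CNK^{-5/6}$. The AM–GM inequality completes the proof.

(b) Fix safe ends $H,H'$ of length $n_0$, and let $Q$ be the set of remaining preferences. Cut $[0,\frac12]$ at the points $\frac12(1+\delta/8)^{-i}$, $i=0,1,\dots$, stopping at the first point below $1/N$. Cut $[\frac12,1]$ symmetrically. This gives $O(K^2)$ cells.

Assign each $\sigma\in Q$ independently to a cell. A cell of length $\Delta$ is chosen with probability $\Delta(1+g(\sigma))$ if it is in the left half, and $\Delta(1-g(\sigma))$ if it is in the right half. The layers of our condition are, in order: the members of $H$ one by one, the contents of the cells from left to right, and the members of $H'$ one by one.

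*Stability.* A top set consists of some initial layers and part of the next layer. By (3), it suffices to show that all such sets have nonnegative test sums. For sets ending within $H$ or $H'$, this follows from safety and $x(\mathcal P)=0$.

Consider a cell $[s,s']$ in the left half. Let $A$ be its layer and $U$ the union of the layers of earlier cells. It suffices that
$$\xi:=x(U)-|x|(A)\ge-m.$$
If $s>0$, then Lemma 3 shows that the mean of $\xi$ is
$$\sum_{\sigma\in Q}(1+g)\big(sx-(s'-s)|x|\big)\ \ge\ \tfrac34Ns\delta\,\mathbb E|x|-8n_0s\ \ge\ Ns/K^2.$$
If $s=0$, the mean is at least $-2$. In both cases the variance is at most $2Ns'\le4Ns+2$. By Chebyshev's inequality, $\Pr[\xi<-m]=O(K^2/m)$.

For a cell in the right half, apply the same calculation to the complement of the top set, with $-x,-g,H'$ in place of $x,g,H$. By a union bound over cells and tests, the condition ensures stability with probability $1-o(1)$ over the assignment.

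*Probability.* Let $\Delta_\sigma$ be the length of the cell of $\sigma$. The nonnegative variable $\sum_{\sigma\in Q}\log(\delta/\Delta_\sigma)$ has mean at most
$$2N\sum_{\text{cells}}\Delta\log(\delta/\Delta)=O(N).$$
So some assignment ensures stability and has $\prod\Delta_\sigma\ge(c\delta)^N$.

A random order begins with $H$ and ends with $H'$ with probability at least $N^{-2n_0}$. Generate the order of $Q$ by independent uniform points of $[0,1]$. It respects the layers whenever each point falls in its own cell. So the condition has probability at least $N^{-2n_0}(c\delta)^N$, as required. ∎

## V. Cumulative Consensus

By Theorem 2, every list of comparisons that ensures stability is extremely improbable. We now allow any ordinal condition.

**Definition 3.** A profile exhibits *Cumulative Consensus around* $\succ_0$ if each of its top sets is stable around $\succ_0$, when regarded as a profile with one voter per preference.

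**Theorem 3.** *Cumulative Consensus is an ordinal condition that ensures stability around $\succ_0$. Every ordinal condition that ensures stability around $\succ_0$ implies it.*

*Proof.* This is the familiar argument behind stochastic dominance. The top sets other than $\emptyset$ and $\mathcal P$ are determined by the order of the frequencies, and those two sets have zero test sums. So the condition is ordinal. It ensures stability by (3).

Conversely, suppose that $x(U)<0$ for a top set $U$ and a test $x$. The profile $\mu+M\mathbf 1_U$ has the same frequency order as $\mu$, and it is unstable for large $M$. So $\mu$ satisfies no ordinal condition that ensures stability. ∎

For example, let $K=3$ and let the frequencies strictly decrease along $123,132,231,213,312,321$. This profile exhibits Cumulative Consensus. It violates Flexible Consensus, since $231$ is more frequent than $213$.

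## VI. Algorithm for Detecting Cumulative Consensus

**Proposition 1.** *Given the frequencies of the $n'$ distinct preferences in a profile, one can find a center of Cumulative Consensus, or decide that none exists, in time $O(n'K^2)$.*

*Proof.* Use the following procedure.

1. Read the distinct preferences by decreasing frequency, counting each once. Maintain all majority margins and all $k$-approval scores.
2. After each complete frequency class, draw an arc $a\to b$ whenever $a$ strictly beats $b$. Mark every alternative whose $k$-approval score is not maximal for some $k$.
3. Return a topological order of the resulting digraph that begins with an unmarked alternative, if there is one.

By Definition 3, the centers are exactly these topological orders. One exists if and only if the digraph is acyclic and has an unmarked source. Each preference takes time $O(K^2)$. Sorting takes time $O(n'\log n')$, where $\log n'\le K\log K$. ∎

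## VII. Probability of Cumulative Consensus

An *OU process* is a continuous centered stationary Gaussian process with covariance $e^{-|v-v'|/2}$. For such a process $Z$, define
$$\theta(z)=-\lim_{\Lambda\to\infty}\frac1\Lambda\log\Pr[Z\ge-z\text{ on }[0,\Lambda]],\qquad I=\int_0^\infty\theta(z)\,dz.$$
The function $\theta$ is the classical exponent for Brownian motion above a square-root boundary (see [9]). It is the lowest Dirichlet eigenvalue of $-\frac12(\frac{d^2}{dw^2}-w\frac d{dw})$ on $(-z,\infty)$.

**Theorem 4.** *As $K\to\infty$, the probability of Cumulative Consensus is*
$$(K!)^{-(\kappa+o(1))K^{5/3}},\qquad\kappa=\frac3{20}(12I)^{2/3}\in(0,\infty).$$

We represent majority margins by Gaussians as in Mossel [5], and the power $5/3$ arises from the same balance as there. Here, however, stability must hold along the entire list of $K!$ preferences. We need three lemmas, proved in Appendices C–E.

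Order the preferences by independent uniform times $t_\sigma\in[0,1]$, where earlier means more frequent. For a fixed $Q\subseteq\mathcal P$, put
$$S_x(s)=\sum_{\sigma\in Q}x(\sigma)\big(\mathbf 1[t_\sigma\le s]-s\big).$$
Let $s_*=K^{200}/N$. The change of time $v=\log\frac s{1-s}$ maps $[s_*,1-s_*]$ to an interval of length $\Lambda=(2+o(1))\log N$. All inequalities between Gaussian processes below refer to this whole interval. Let $O_\sigma$ be independent OU processes, and for any function $x$ put
$$G_x=N^{-1/2}\sum_{\sigma\in\mathcal P} x(\sigma)O_\sigma.$$

**Lemma 5.** *If $|\mathcal P\setminus Q|\le2n_0$, there is a coupling under which, except with probability $e^{-K^3}$,*
$$\left|\frac{S_x(s)}{\sqrt{Ns(1-s)}}-G_x(v)\right|\le\frac1K$$
*for all tests $x$ and all $s\in[s_*,1-s_*]$.*

**Lemma 6.** *The function $\theta$ is finite, nonnegative, nonincreasing and convex. It satisfies $\theta(0)=\frac12$, and $\theta(z)\le Ce^{-cz^2}$ for $z\ge0$. For an OU process $Z$ on an interval of length $\Lambda\ge1$:*

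*(i) $\Pr[Z\ge-z]\ge e^{-(\Lambda+8)\theta(z)}$.*

*(ii) If $f$ is continuous with average $\bar f$, then $\Pr[Z\ge-f]\le3e^{-(\Lambda-1)\theta(\zeta\bar f)}$, where $\zeta=\sqrt{\coth(\Lambda/4)}$.*

**Lemma 7.** *Fix $\eta$ near zero, and put $I_\eta=\int_\eta^\infty\theta$. The minimum over $z\in\mathbb R^K$ of*
$$\mathcal E_\eta(z)=\sum_a\frac{z_a^2}8+\sum_{a<b}\theta(|z_a-z_b|+\eta)$$
*is $(\frac3{40}+o(1))(12I_\eta)^{2/3}K^{5/3}$. This asymptotic value is attained with all $|z_a|=O(K^{1/3})$.*

*Proof of Theorem 4.* By (1), we may realize the majority processes as
$$G_{x_{ab}}=(X_a-X_b+Z_{ab})/\sqrt3,\tag{4}$$
where all the $X_a$ and $Z_{ab}$ are independent OU processes. Let $p$ be the probability of Cumulative Consensus, and fix a small $\varepsilon>0$.

**Step I: upper bound.** Take $Q=\mathcal P$. Then $S_x(s)$ is the test sum of the top set $\{t_\sigma\le s\}$. By Lemma 5,
$$p\le\Pr\big[Z_{ab}\ge-(X_a-X_b+2/K)\text{ for all }a<b\big]+e^{-K^3}.$$
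Condition on the processes $X_a$, and let $z_a=\zeta\bar X_a$. By Lemma 6(ii), the conditional probability is at most
$$3^{K^2}\exp\Big(-(\Lambda-2)\sum_{a<b}\theta(|z_a-z_b|+\varepsilon)\Big)\le3^{K^2}e^{-(\Lambda-2)\min\mathcal E_\varepsilon}\prod_ae^{(\Lambda-2)z_a^2/8}.$$
The $z_a$ are independent centered Gaussians with variance at most $4\zeta^2/\Lambda\le4/(\Lambda-1)$. So each factor in the last product has mean at most $\sqrt\Lambda$. By Lemma 7,
$$\log p\le-\big(\tfrac3{40}+o(1)\big)(12I_\varepsilon)^{2/3}K^{5/3}\Lambda.\tag{5}$$

**Step II: reduction of the lower bound to a Gaussian event.** Condition on safe ends $H,H'$. By Lemma 4, this costs a factor $e^{-o(K^{5/3}\Lambda)}$. The remaining set $Q$ is in uniformly random order, which we generate by fresh times $t_\sigma$. The test sum of $H\cup\{\sigma\in Q:t_\sigma\le s\}$ is
$$(1-s)x(H)-s\,x(H')+S_x(s)\ge m+S_x(s).$$
Except with probability $e^{-K^3}$, fewer than $m/2$ of the times fall outside $[s_*,1-s_*]$. In that case $|S_x|\le m$ outside this interval. By Lemma 5, the conditional probability of Cumulative Consensus is therefore at least
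$$\Pr[G_x\ge1/K\text{ for all tests }x]-2e^{-K^3}.\tag{6}$$

**Step III: the majority tests.** Take $z_1\ge\dots\ge z_K$ from Lemma 7 with $\eta=-3\varepsilon$, and then raise $z_1$ to $K^{3/4}$. This increases $\mathcal E_{-3\varepsilon}(z)$ by at most $K^{3/2}$. Consider the event that, for all $a$ and all $a<b$,
$$|X_a-z_a|\le\varepsilon,\qquad Z_{ab}\ge-(z_a-z_b-3\varepsilon),\qquad|Z_{ab}|\le K^{2/3}.\tag{7}$$
On this event, (4) gives $G_{x_{ab}}\ge\varepsilon/\sqrt3$.

The constant function $z_a$ has squared Cameron–Martin norm $z_a^2(1+\Lambda/4)$. Shifting a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. Hence
$$\Pr[|X_a-z_a|\le\varepsilon]\ge e^{-(\Lambda+4)z_a^2/8}\Pr[|X_a|\le\varepsilon]\ge e^{-(\Lambda+4)z_a^2/8-C_\varepsilon\Lambda}.$$
Lemma 6(i) gives a lower bound for the second requirement in (7), and that bound is at least $e^{-C\Lambda}$. The third requirement fails with probability at most $e^{-cK^{4/3}}$, which is much smaller. By independence, (7) has probability at least
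$$\exp\big(-(\Lambda+8)\mathcal E_{-3\varepsilon}(z)-C_\varepsilon K\Lambda-K^2\big).\tag{8}$$

**Step IV: the scoring tests.** The function $\mathbf 1[r_a\le k]$ has inner product $\pi_k$ with each $x_{ab}$, $b\neq a$. It is orthogonal to the majority tests not involving $a$. Hence
$$y_{bk}=\frac{3\pi_k}{K+1}(B_1-B_b)+y_{bk}^\perp,$$
where $y_{bk}^\perp$ is orthogonal to all majority tests and has variance at most $2\pi_k$. The processes $G_{y_{bk}^\perp}$ can thus be taken independent of all the $X_a$ and $Z_{ab}$. With probability $1-o(1)$, they all satisfy $|G_{y_{bk}^\perp}|\le K^{1/8}\sqrt{\pi_k}$.

On the event (7),
$$\sqrt3\,G_{B_1-B_b}\ge K(X_1-X_b)-2K^{5/3}\ge cK^{7/4}.$$
Since $\pi_k\ge1/K$, we obtain
$$G_{y_{bk}}\ge\sqrt{\pi_k}\,(cK^{1/4}-K^{1/8})\ge1/K.$$

Combining this with (6) and (8),
$$\log p\ge-\big(\tfrac3{40}+o(1)\big)(12I_{-3\varepsilon})^{2/3}K^{5/3}\Lambda.$$
Let $\varepsilon\to0$ here and in (5), and recall that $\Lambda\sim2\log K!$. ∎

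## VIII. Conclusion

The extreme rarity of Flexible Consensus comes mainly from its being a fixed list of comparisons. Every such list that ensures stability has probability $\exp(-\Omega(K!\log K))$. Cumulative Consensus uses the same ordinal information, ensures stability, and has probability $\exp(-\Theta(K^{8/3}\log K))$. No ordinal condition that ensures stability around the given center does better.

Two questions remain open. We do not know whether the factor $e$ in Theorem 1(c) is necessary. Also, the function $D$ in Theorem 2(b) is constructed at random, and we do not know whether a natural metric on preferences attains the exponent $5/6$.

# APPENDICES

## A. A bias that favors every test

*Proof of Lemma 3.* Split the alternatives into $J=\Theta(K^{1/3})$ consecutive blocks of size at most $L=\lfloor K^{2/3}\rfloor$. Let $j(a)$ be the number of the block containing $a$. Using (1), define the independent centered variables
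$$W_j=K^{-5/6}\Big(-j\sum_{j(a)=j}\ell_a+\sum_{a<b,\ j(a)=j(b)=j}h_{ab}\Big).$$
We need a bounded substitute for their sum. Following a device from martingale central limit theory [10], put
$$F=\operatorname{Im}\prod_j(1+\mathrm iW_j).$$
A product of three or more distinct $W_j$ is orthogonal to $x_{ab}$, because one of its blocks contains neither $a$ nor $b$. So for $a<b$,
$$\mathbb E[Fx_{ab}]=\sum_j\mathbb E[W_jx_{ab}]=\frac{j(b)-j(a)+\mathbf 1[j(a)=j(b)]}{3K^{5/6}}\ge\frac1{3K^{5/6}}.$$

In a moment of either sum defining $W_j$, a term vanishes if some alternative occurs in it exactly once. Hence, for every fixed integer $q\geq1$,
$$\mathbb EW_j^{2q}=O\big(K^{-5q/3}(J^{2q}L^q+L^{2q})\big)=O(J^{-q}).$$
So $V=\sum_jW_j^2$ has bounded mean and twelfth central moment $O(J^{-6})$. Thus $\Pr[V>C_0]=O(K^{-2})$ for some constant $C_0$.

We also have $|F|\le e^{V/2}$ and $\mathbb EF^2\le\prod_j(1+\mathbb EW_j^2)=O(1)$. By Cauchy–Schwarz, replacing $F$ with $F\mathbf 1[V\le C_0]$ changes $\mathbb E[Fx_{ab}]$ by $O(1/K)$. Therefore
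$$g_1(\sigma):=e^{-C_0/2}\,\mathbb E\big[F\mathbf 1[V\le C_0]\mid\sigma\big]$$
satisfies $|g_1|\le1$ and $\mathbb E[g_1x_{ab}]\ge cK^{-5/6}$. It has mean zero, since replacing each $u_a$ by $1-u_a$ negates $F$ and preserves $V$.

Next let $g_2=B_1/(K-1)$. Then $|g_2|\le1$, $\mathbb Eg_2=0$ and $\mathbb E[g_2x_{ab}]\ge0$ for $a<b$. Given $y_{bk}\ne0$, the mean of $|r_b-r_1|$ is $K/2$. Exchanging the names $1$ and $b$ therefore gives
$$\mathbb E[g_2y_{bk}]=\frac{\mathbb E[(r_b-r_1)y_{bk}]}{K-1}\ge\tfrac12\mathbb E|y_{bk}|.$$
Since $|\mathbb E[g_1y_{bk}]|\le\mathbb E|y_{bk}|$, the function $g=(g_1+4g_2)/5$ has the required properties. ∎

## B. The probability of safe ends

*Proof of Lemma 4.* We construct a random list that is very likely to be safe, and compare its law with the uniform law.

**A fixed beginning.** Let $q=\lceil K^{1/3}\rceil$. For $b=K,K-1,\dots,2$, list a group of $q$ preferences. The first is $\succ_0$ with $b$ moved to the bottom. The others are obtained from it by exchanging positions $j+1$ and $j+2$, for $j=1,\dots,q-1$. All these preferences are distinct and rank 1 first. So $y_{bk}\ge0$ on each of them, and group $b$ contributes $q$ to its sum.

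Now consider a majority test $x_{aa'}$ with $a<a'$. In a group $b\ne a$, its first value is $+1$ and at most one value is $-1$. Group $a$, if present, contributes at least $-q$. If $a\le K-2$, the groups before group $a$ contribute at least $2(q-2)\ge q$. If $a=K-1$, group $K$ contributes exactly $q$.

Hence all partial test sums are nonnegative. The total $h$ is at least $K$ for a majority test, and at least $q$ for a scoring test.

**A random continuation.** Append $K^{404}$ independent preferences. The $i$-th has density $1+\varepsilon_ig$ relative to the uniform law, where $\varepsilon_i=\min(1,K/\sqrt i)$.

Fix a test $x$, and put $w=\mathbb E|x|$. Let $\delta_x$ be $\delta$ for a majority test and $1/5$ for a scoring test. Then
$$h\delta_x\ge cK^{1/6},\qquad K^2\delta_x^2w\ge cK^{1/3},\qquad K\delta_xw\ge c.$$
The sum of the first $i$ appended values has mean $M_i\ge i\varepsilon_i\delta_xw$ and variance at most $2iw$. By Bernstein's inequality, it falls below its mean by more than $(h+M_i)/2$ with probability at most
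$$\exp\Big(-c\min\Big\{\frac{(h+M_i)^2}{iw},\,h\Big\}\Big)\le e^{-cK^{1/6}}.$$
For $i\le K^2$ we used $(h+M_i)^2\ge4hM_i$. For $i>K^2$ we used $M_i^2/(iw)\ge K^2\delta_x^2w$.

So with probability $1-o(1)$, for all tests and all $i$, the running sum is at least $(h+M_i)/2$. In particular, the final sums are at least $cK^{202}\ge m$. This list is $H$.

**The other end.** Reversing a preference turns $x_{ab}$ into $-x_{ab}$, and $y_{bk}$ into $-y_{b,K-k}$. To obtain $H'$, take an independent copy of $H$, reverse each preference, and read the list backwards. The fixed entries of $H'$ rank 1 last, so they differ from those of $H$. Each random entry takes any given value with probability at most $2/N$. So all $2n_0$ entries are distinct with probability $1-o(1)$.

**Change of measure.** The density of $(H,H')$ relative to the uniform law on $\mathcal P^{2n_0}$ has second moment at most
$$N^{2Kq}\prod_i(1+\varepsilon_i^2)^2\le\exp(CK^{7/3}\log K).$$
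By Cauchy–Schwarz, safe ends make up at least a fraction $\frac12\exp(-CK^{7/3}\log K)$ of $\mathcal P^{2n_0}$. Each such pair forms the ends of a random order with probability at least $N^{-2n_0}$. ∎

## C. Gaussian approximation of the test sums

We use Zaitsev's theorem [11], in the form stated by Berthet and Mason [12, (1.1)]. Consider a sum of independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $M$. For every $\lambda>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $Cd^2\exp(-c\lambda/(d^2M))$. The constants are universal.

*Proof of Lemma 5.* In the time $v$, the process $(\mathbf 1[t_\sigma\le s]-s)/\sqrt{s(1-s)}$ has covariance $e^{-|v-v'|/2}$. Take a grid in $v$ with mesh at most $K^{-10}$ and $O(K^{12})$ points. Apply the theorem to all normalized test sums at all grid points, with $d=O(K^{14})$, $M=O(K^{-93})$ and $\lambda=K^{-2}$. Extend the Gaussian vector to the processes $O_\sigma$ by conditional sampling.

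The terms of $G_x$ with $\sigma\notin Q$ have total variance at most $2n_0/N$. So the error at all grid points is $O(K^{-2})$, except with probability $e^{-K^4}$.

It remains to control the processes between grid points. Let $s$ correspond to a grid point, and put $\nu=Ns(1-s)\ge K^{200}/2$. For $s'$ in the following grid interval, $S_x(s')-S_x(s)$ has variance at most $2K^{-10}\nu$. Except with probability $e^{-cK^4}$, the following hold for all tests and grid intervals:

- $|S_x(s)|\le K^2\sqrt\nu$, and $|S_x(s')-S_x(s)|\le K^{-2}\sqrt\nu$ whenever $s'$ is a multiple of $1/N$. This follows from Bernstein's inequality and a union bound, since $\log N=O(K\log K)$.
- At most $K^4$ of the times $t_\sigma$ lie between consecutive multiples of $1/N$. The failure probability is at most $N/(K^4)!$.
- $G_x$ oscillates by at most $K^{-2}$ on the grid interval. This follows from the Gaussian maximal inequality.

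The normalizing factor changes by a factor $1+O(K^{-10})$ within a grid interval. So the error is $O(K^{-2})$ throughout. ∎

## D. An OU process above a moving boundary

Log-concavity is also used for persistence above a random boundary by Mallein and Miłoś [13].

*Proof of Lemma 6.* Let $\mathcal L=-\frac12(\frac{d^2}{dw^2}-w\frac d{dw})$, acting in $L^2$ of the standard Gaussian measure. Its eigenvalues are $0,\frac12,1,\dots$. Let $\mathcal L_z$ be the Dirichlet operator on $(-z,\infty)$. Let $\theta(z)$ be its lowest eigenvalue, with eigenfunction $\chi\ge0$ and $\|\chi\|_2=1$. By the spectral theorem,
$$\|\chi\|_1^2\,e^{-\Lambda\theta(z)}\le\Pr[Z\ge-z]=\langle1,e^{-\Lambda\mathcal L_z}1\rangle\le e^{-\Lambda\theta(z)}.$$
So the two descriptions of $\theta$ agree.

The middle term is nondecreasing in $z$, and it is log-concave because Gaussian measures are log-concave. Hence $\theta$ is nonincreasing and convex. The eigenfunction $w$ gives $\theta(0)=\frac12$. The Rayleigh quotient of $\min(1,(w+z)_+)$ gives $\theta(z)\le Ce^{-cz^2}$ for $z\ge0$.

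(i) Pointwise, $\chi=e^{2\theta(z)}e^{-2\mathcal L_z}\chi\le e^{2\theta(z)}e^{-2\mathcal L}\chi$. By Nelson's hypercontractivity theorem, $e^{-2\mathcal L}$ is a contraction from $L^2$ to $L^4$. So $\|\chi\|_4\le e^{2\theta(z)}$. Hölder's inequality gives $\|\chi\|_1\ge\|\chi\|_4^{-2}\ge e^{-4\theta(z)}$, which proves (i).

(ii) Let $Z^\circ$ be the periodic OU process on a circle of length $\Lambda$. Its finite-dimensional densities are proportional to cyclic products of OU transition densities. It is centered, Gaussian and rotation-invariant. Its covariance at lag $d\in[0,\Lambda]$ is
$$\frac{e^{-d/2}+e^{-(\Lambda-d)/2}}{1-e^{-\Lambda/2}}.$$
So $Z^\circ/\zeta$ has variance 1 and covariance at least $e^{-d/2}$. By Slepian's inequality,
$$\Pr[Z\ge-f]\le\Pr[Z^\circ\ge-\zeta f].$$
The right side is log-concave in $f$ and invariant under rotations of $f$. It therefore does not decrease when $f$ is replaced by an average of equally spaced rotations. These averages converge uniformly to $\bar f$. So for every $z>\zeta\bar f$, the right side is at most
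$$\Pr[Z^\circ>-z]=\frac{\operatorname{Tr}e^{-\Lambda\mathcal L_z}}{\operatorname{Tr}e^{-\Lambda\mathcal L}}\le e^{-(\Lambda-1)\theta(z)}\operatorname{Tr}e^{-\mathcal L}\le3e^{-(\Lambda-1)\theta(z)}.$$
Let $z$ decrease to $\zeta\bar f$. ∎

## E. The optimal spacing of the alternatives

*Proof of Lemma 7.* Put
$$k(z)=\theta(|z|+\eta),\qquad R=(12I_\eta K)^{1/3},\qquad\rho(z)=\frac{(R^2-z^2)_+}{16I_\eta}.$$
Direct integration gives
$$\int\rho=K,\qquad\int\frac{z^2}8\rho=\frac{KR^2}{40},\qquad I_\eta\int\rho^2=\frac{KR^2}{20}.$$
The function $\rho$ is $O(R)$-Lipschitz, while $\int k=2I_\eta$ and $\int|z|k<\infty$. Hence $k*\rho=2I_\eta\rho+O(R)$ uniformly.

For the upper bound, draw the $z_a$ independently with density $\rho/K$. Then $|z_a|\le R$, and the mean of $\mathcal E_\eta$ is at most
$$\int\frac{z^2}8\rho+\frac12\int\rho\,(k*\rho)=\frac3{40}KR^2+O(KR).$$

For the lower bound, note that $k$ is even, is convex on $[0,\infty)$ and vanishes at infinity. By Pólya's criterion it is positive definite. Apply this to the difference between the counting measure of the points $z_a$ and $\rho(z)\,dz$. We get
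$$\frac12\sum_{a,b}k(z_a-z_b)\ge\sum_a(k*\rho)(z_a)-\frac12\int\rho\,(k*\rho).$$
The diagonal terms contribute $O(K)$. Since $z^2/8+2I_\eta\rho(z)\ge R^2/8$ for all $z$,
$$\mathcal E_\eta(z)\ge\frac{KR^2}8-\frac{KR^2}{20}-O(KR)=\frac3{40}KR^2-O(KR).\qquad∎$$
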